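\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\zest}{\widehat Z}
\newcommand{\iest}{\widehat I}
\newcommand{\gest}{\widehat\gamma}
\newcommand{\wt}{\widetilde w}

\title{Unbiasedness and Consistency of Optimized Auxiliary Particle Filters:\\ a short proof via one recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimized auxiliary particle filter (OAPF) draws its particles from an arbitrary mixture proposal. The main theorem of Branchini and Elvira (2021) states that its marginal likelihood estimator is unbiased and almost surely consistent under standard importance sampling conditions. We derive both conclusions from one recursion, together with a scalar strong law that we prove in a few lines. The argument needs no comparison filter, no limiting proposal, and no bound on the weights or the likelihood. We also show that the finite-variance condition has to be understood uniformly in the number of particles, since otherwise the consistency claim is false.
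\end{abstract}

\section{Introduction}

In a state-space model, a hidden Markov process is seen only through noisy observations. Particle filters approximate the law of the hidden state with $M$ weighted samples, and they also estimate the marginal likelihood of the data. The auxiliary particle filter (APF) \citep{pitt1999} lets the newest observation guide the sampling, and the marginal particle filter \citep{klaas2005} weights each sample against a whole mixture. The OAPF of \citet{branchini2021} goes further and allows any mixture, for example one fitted to all the previous particles by convex optimization.

This freedom is an obstacle for the usual convergence proofs, because an optimized proposal need not converge as $M$ grows. However, the proposal cancels from the conditional mean of a weighted particle. It is therefore enough to compare each sample average with its own conditional mean, and this is all that our proof does.

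Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} states the conditions, the theorem and the recursion. Section~\ref{sec:related} compares the argument with earlier ones, Section~\ref{sec:examples} tests the conditions on three examples, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{sec:proof}.

\paragraph{Contributions.}
(1) We give a short, self-contained proof of Theorem~1 of \citet{branchini2021}, for arbitrary adaptive proposals with any number of components. It also gives the consistency of the filtering estimators.

(2) We make the regularity conditions precise. Unbiasedness needs only the original support condition, and consistency needs only second-moment conditions. Counterexamples show that our additions to the printed variance condition cannot be dropped.

\section{Background}\label{sec:back}

\subsection{State-Space Models}

The model has a prior density $p(\x_0)$, a transition density $f(\x_t|\x_{t-1})$ and an observation density $g(\y_t|\x_t)$. We fix a horizon $T$ and observations with $0<Z_{1:t}:=p(\y_{1:t})<\infty$ for $t\le T$, so that the filtering densities exist. We put $Z_{1:0}=1$ and use the convention $0\cdot\infty=0$. For measurable $h\ge0$, let
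\[
I_t(h)=\int h(\x_t)\,p(\x_t|\y_{1:t})\,d\x_t,\qquad
Q_th(\x)=\int h(\x')\,g(\y_t|\x')f(\x'|\x)\,d\x' .
\]
In terms of $\gamma_t=Z_{1:t}I_t$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
\gamma_t(h)=\gamma_{t-1}(Q_th).
\end{equation}
For $0\le t\le s\le T$, write $\beta_{t,s}(\x_t)=p(\y_{t+1:s}|\x_t)$, with $\beta_{t,t}=1$. Then $Q_t\beta_{t,s}=\beta_{t-1,s}$ for $t\geq1$, and $\gamma_t(\beta_{t,s})=Z_{1:s}$.

\subsection{Optimized Auxiliary Particle Filters}

The filter starts from $M$ independent prior samples $\x_0^{(m)}$, with unnormalized weights $\wt_0^{(m)}=1$. Normalized weights are $w_t^{(m)}=\wt_t^{(m)}/\sum_j\wt_t^{(j)}$. At time $t\ge1$ the filter chooses a mixture density $\psi_t$, which may depend in any measurable way on $M$, the data and the run so far. Let $\F_{t-1}$ be the $\sigma$-field generated by this run up to and including that choice. Given $\F_{t-1}$, the particles $\x_t^{(1)},\dots,\x_t^{(M)}$ are drawn independently from $\psi_t$ and receive the weights
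\[
\wt_t^{(m)}=\frac{\widetilde\pi_t(\x_t^{(m)})}{\psi_t(\x_t^{(m)})},
\qquad\text{where}\quad
\widetilde\pi_t(\x)=g(\y_t|\x)\sum_{i=1}^M w_{t-1}^{(i)}f(\x|\x_{t-1}^{(i)}).
\]
The estimators, whose dependence on $M$ we suppress, are
\[
\zest_t=\frac1M\sum_{m=1}^M\wt_t^{(m)},\qquad
\zest_{1:t}=\prod_{\tau=1}^t\zest_\tau,\qquad
\iest_t(h)=\sum_{m=1}^M w_t^{(m)}h(\x_t^{(m)}),\qquad
\gest_t=\zest_{1:t}\,\iest_t .
\]
If all weights vanish at some time, we set the normalized weights to zero, so that all later weights vanish too. Thus $\iest_t=0$ whenever $\zest_{1:t}=0$, and $\gest_t(1)=\zest_{1:t}$ always.

\section{Unbiasedness and Consistency}\label{sec:main}

\subsection{Regularity Conditions}

\citet{branchini2021} make two assumptions. We keep the first one unchanged.
\begin{itemize}
\item[\textbf{(S)}] For each $t\geq1$, the proposal $\psi_t$ is positive wherever $p(\x_t|\y_{1:t})$ is positive.
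\end{itemize}
The second is that the estimators $\zest_t$ have finite variance. If this is required only for each $M$ separately, consistency can fail, even in probability (Example~1). The uniform version is the following.
\begin{itemize}
\item[\textbf{(V)}] For each $t$, $\ \sup_M\E[(\wt_t^{(1)})^2]<\infty$.
\end{itemize}
An almost sure (a.s.) limit also refers to a joint law, or \emph{coupling}, of the runs with different $M$, and the algorithm does not specify one. To cover every coupling, including independent runs, we use the form of uniformly finite variance that is standard for triangular arrays \citep{hu1989}.
\begin{itemize}
\item[\textbf{(D)}] There is a random variable $W\ge0$ with $\E[W^2]<\infty$ such that
\[
\Prob\big(\wt_t^{(1)}\beta_{t,s}(\x_t^{(1)})>u\big)\le\Prob(W>u)
\qquad\text{for all } M\geq1,\ u\ge0,\ 0\le t\le s\le T .
\]
\end{itemize}
The probabilities in (D) are unconditional, so no uniformity over particle positions is required. If the likelihoods $g(\y_t|\cdot)$ are bounded, then so are the $\beta_{t,s}$, and (D) is a condition on the weights alone. By Markov's inequality, it then holds whenever the weights have a moment of some order greater than $2$ that is bounded in $M$. This includes the customary setting of bounded weights and likelihoods.

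\subsection{The Theorem and the Recursion}

\begin{theorem}\label{thm:main}
Consider the OAPF with any proposals that satisfy {\rm(S)}.
\begin{itemize}
\item[\rm(a)] For every $M$, $\ \E[\zest_{1:T}]=p(\y_{1:T})$.
\item[\rm(b)] Under {\rm(D)}, $\zest_{1:T}\to p(\y_{1:T})$ a.s.\ as $M\to\infty$, for every coupling of the runs.
\item[\rm(c)] Under {\rm(V)} alone, $\zest_{1:T}\to p(\y_{1:T})$ in $L^1$, and a.s.\ for some coupling of the runs.
\end{itemize}
\end{theorem}

Parts (a) and (b) are the two assertions of the original theorem. Part (c) is not used to prove them. It records what holds with nothing beyond bounded variance.

The proof, given in Appendix~\ref{sec:proof}, isolates the importance sampling error made at time $t$,
\[
e_t(h)=\frac1M\sum_{m=1}^M\wt_t^{(m)}h(\x_t^{(m)})-\iest_{t-1}(Q_th).
\]
The average here equals $\zest_t\iest_t(h)$. Multiplying by $\zest_{1:t-1}$ therefore gives
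\begin{equation}\label{eq:rec}
\gest_t(h)=\gest_{t-1}(Q_th)+\zest_{1:t-1}\,e_t(h),
\end{equation}
whenever the terms are finite. This is the exact recursion \eqref{eq:bayes} with one extra term. The estimator is unbiased because $e_t(h)$ has conditional mean zero, and it is consistent because $e_t(h)$ tends to zero.

\section{Related Work}\label{sec:related}

\citet{branchini2021} prove unbiasedness by an induction over blocks of observations, following \citet{pitt2012}. For consistency they start a second argument. They compare one-step variances with those of an APF, for mixtures with $M$ components, and then cite the consistency of the APF. That last step requires control of the weights as $M$ grows, and a vanishing variance does not by itself give an almost sure limit. Our proof uses neither the comparison nor any convergence theorem for particle filters.

The closest later work is \citet{crucinio2023}. Their Proposition~7 is our identity \eqref{eq:mean}, for bounded $h$ in their setting, and it extends Lemma~1 of \citet{branchini2021}. Their strong law concerns proposals built from fixed kernels, with potentials and kernel ratios bounded above and away from zero. It is deduced from $L^p$ inequalities that treat mutation, reweighting and resampling in turn, and that also control the error relative to the weights of an idealized filter. Here a single application of Lemma~\ref{lem:slln} at each time replaces all of these estimates.

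Our unbiasedness argument is the classical one for unnormalized particle measures \citep{delmoral2004}, and we claim no novelty for it. \citet{lai2022} give another derivation, for the marginal particle filter, by transforming estimator--coupling pairs. Induction on time with a conditional law of large numbers is also a standard scheme \citep{douc2008}. \citet{rohrbach2022} use it with a strong law for arrays, under moment bounds that are uniform in the particle position. They also stress the role of the coupling, and they construct a particle algorithm that converges in probability but not a.s. For the standard filter with unbounded weights, \citet{mbalawata2016} obtain a.s.\ convergence from a bounded likelihood and bounded conditional fourth moments.

Lemma~\ref{lem:slln} is a conditional form of the theorem of \citet{hsu1947}. Related versions are known for dominated arrays \citep{hu1989}, conditionally independent arrays \citep{patterson1993} and exchangeable sequences \citep{berkes2025}. Truncation followed by a fourth moment bound goes back to \citet{erdos1949}. We combine it with a Cauchy--Schwarz step that makes the bound linear in the conditional third moment, which is why unconditional domination suffices.

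\section{Examples}\label{sec:examples}

In all three examples, (S) holds and every $\zest_t$ has finite variance for every $M$. We write $\U(a,b)$ for the uniform density on $(a,b]$.

\paragraph{1. Finite variance for each $M$ does not give consistency.}
Let $T=1$, $f(\cdot|x_0)=\U(0,1)$ and $g(y_1|\cdot)=1$, so that $p(y_1)=1$. For $M\ge2$, take
\[
\psi_1=M^{-2}\,\U(0,a)+(1-M^{-2})\,\U(a,1).
\]
A particle has weight $aM^2$ in $(0,a]$ and weight $(1-a)/(1-M^{-2})$ in $(a,1]$. The event $A_M$ that some particle lands in $(0,a]$ has probability $1-(1-M^{-2})^M\sim1/M$. With $a=1/2$, it follows that $\zest_1\to1/2$ in probability, which is the wrong limit.

\paragraph{2. Domination cannot be replaced by bounded variances.}
Take $a=1/M$ in the same example. The weights are $M$ and $M/(M+1)$, so their second moment is at most $2$, and all the $\beta_{t,s}$ equal $1$. On $A_M$ we have $\zest_1\ge2M/(M+1)$. For independent runs, the second Borel--Cantelli lemma gives $\limsup_M\zest_1\ge2$ a.s.

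\paragraph{3. The factors $\beta_{t,s}$ cannot be omitted for unbounded likelihoods.}
On $x>0$, let $p(x_0)=\U(1,2)$ and $f(\cdot|x)=\frac12\U(0,1)+\frac12\U(0,x\wedge1)$. Let $g(\cdot|x)$ be uniform on the interval of length $x^{1/4}$ centered at $0$, and let $y_1=y_2=0$. Take $\psi_1=\U(0,1)$ and the fully adapted mixture $\psi_2\propto\widetilde\pi_2$. The weights $\zeta_m=\wt_1^{(m)}=(x_1^{(m)})^{-1/4}$ are i.i.d., with $\Prob(\zeta_m>u)=u^{-4}$ for $u\ge1$. Since $Q_21(x)=\frac23(1+x^{-1/4})$ on $(0,1]$,
\[
\wt_2^{(1)}=\frac23\Big(1+\frac{\sum_m\zeta_m^2}{\sum_m\zeta_m}\Big),
\qquad
\zest_{1:2}=\frac{2}{3M}\sum_m(\zeta_m+\zeta_m^2).
\]
Jensen's inequality and $\zeta_m\ge1$ give $(\sum\zeta_m^2/\sum\zeta_m)^{5/2}\le M^{-1}\sum\zeta_m^{7/2}$, and the right side has mean $8$. So the weights at both times have bounded moments of order $5/2$, and (D) would hold without the factors $\beta_{t,s}$. Yet $\Prob(\max_m\zeta_m^2>cM)\sim1/(c^2M)$ for every $c>0$. For independent runs, $\limsup_M\zest_{1:2}=\infty$ a.s.

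\section{Conclusions}\label{sec:concl}

Unbiasedness and consistency of the OAPF both follow from the recursion \eqref{eq:rec}. The proof never uses the mixture form of the proposal or the way it was optimized. To justify a new rule for choosing proposals, one only has to check their support and the tails of the resulting weights, as expressed in (V) or (D).

\appendix
\section{Supplementary Material}

\subsection{Proof of the Properties of the OAPF Estimators}\label{sec:proof}

\begin{lemma}\label{lem:slln}
On one probability space, for each $M\geq1$ let $\xi_{M,1},\dots,\xi_{M,M}\ge0$ be i.i.d.\ conditionally on a $\sigma$-field $\mathcal G_M$, with conditional mean $\mu_M$. Suppose that $\Prob(\xi_{M,1}>u)\le\Prob(W>u)$ for all $M$ and $u$, where $W\geq0$ and $\E[W^2]<\infty$. If $\limsup_M\mu_M<\infty$ a.s., then
\[
\frac1M\sum_{m=1}^M\xi_{M,m}-\mu_M\to0\quad\text{a.s.}
\]
\end{lemma}

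\begin{proof}
Recall that nonnegative variables with summable expectations tend to zero a.s. Write $\E_M=\E[\,\cdot\,|\mathcal G_M]$. Split each $\xi$ in row $M$ into $a=\xi\wedge M$ and $b=(\xi-M)^+$, and let $\bar a_M$ and $\bar b_M$ be the row averages. Since
\[
\sum_M\E[\bar b_M]\le\E\sum_M(W-M)^+\le\E[W^2],
\]
both $\bar b_M$ and $\E_M[\bar b_M]$ tend to zero a.s.

It remains to show that $\bar a_M-\nu_M\to0$, where $\nu_M=\E_M[a]\le\mu_M$. Expanding the fourth power,
\[
\E_M[(\bar a_M-\nu_M)^4]
\le\frac{\E_M[(a-\nu_M)^4]}{M^3}+\frac{3(\E_M[a^2])^2}{M^2}
\le(2+3\mu_M)\frac{\E_M[a^3]}{M^2}.
\]
The last step uses $\E_M[(a-\nu_M)^4]\le\E_M[a^4]+\nu_M^4\le2M\E_M[a^3]$ and the Cauchy--Schwarz inequality $(\E_M[a^2])^2\le\nu_M\E_M[a^3]$. Hence
\[
\sum_M\E\Big[\frac{(\bar a_M-\nu_M)^4}{2+3\mu_M}\Big]
\le\E\sum_M\frac{(W\wedge M)^3}{M^2}
\le\E\Big[W\int_0^\infty\Big(1\wedge\frac Wu\Big)^2du\Big]=2\E[W^2].
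\]
As $\limsup_M\mu_M<\infty$, this gives $\bar a_M-\nu_M\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each part we prove a statement about $\gest_t(h)$ by induction on $t$, and then take $t=T$ and $h=1$.

\medskip\noindent
(a) \emph{For every measurable $h\ge0$, $\ \E[\gest_t(h)]=\gamma_t(h)$.}
This is clear for $t=0$. Assume it at time $t-1$, and let $B$ be the zero set of $p(\x_t|\y_{1:t})$. Then $\E[\gest_{t-1}(Q_t1_B)]=\gamma_t(1_B)=0$, so $\int_B\widetilde\pi_t=\iest_{t-1}(Q_t1_B)=0$ a.s. By (S), $\psi_t$ is positive outside $B$. Therefore
\begin{equation}\label{eq:mean}
\E\big[\wt_t^{(m)}h(\x_t^{(m)})\,\big|\,\F_{t-1}\big]
=\int_{\{\psi_t>0\}}\widetilde\pi_t(\x)h(\x)\,d\x
=\iest_{t-1}(Q_th).
\end{equation}
Average over $m$, multiply by $\zest_{1:t-1}$ and take expectations. With \eqref{eq:bayes}, this gives $\E[\gest_t(h)]=\E[\gest_{t-1}(Q_th)]=\gamma_t(h)$.

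\medskip\noindent
(b) \emph{If $0\le h\le\beta_{t,s}$ for some $s\in\{t,\dots,T\}$, then $\gest_t(h)\to\gamma_t(h)$ a.s.}
For $t=0$ this is Lemma~\ref{lem:slln} with trivial $\mathcal G_M$. For $t\ge1$, the induction hypothesis applies to $Q_th\le\beta_{t-1,s}$ and to $1=\beta_{t-1,t-1}$, so a.s.
\[
\gest_{t-1}(Q_th)\to\gamma_t(h)<\infty,\qquad \zest_{1:t-1}\to Z_{1:t-1}>0 .
\]
The ratio of these two quantities is the conditional mean \eqref{eq:mean}, which thus has a finite limit. By (D), Lemma~\ref{lem:slln} applies to $\xi_{M,m}=\wt_t^{(m)}h(\x_t^{(m)})$, with $\mathcal G_M$ the $\sigma$-field $\F_{t-1}$ of the run with $M$ particles. It gives $e_t(h)\to0$ a.s., and \eqref{eq:rec} completes the induction.

\medskip\noindent
(c) \emph{If $h\ge0$ and $\gamma_t(h)<\infty$, then $\gest_t(h)\to\gamma_t(h)$ in $L^1$.}
For $t=0$ this is the ordinary law of large numbers. For $t\ge1$, \eqref{eq:mean} and conditional independence give $\E[e_t(h\wedge n)^2]\le n^2\E[(\wt_t^{(1)})^2]/M$, which tends to zero for each fixed $n$. By \eqref{eq:rec} and the induction hypothesis, $\gest_t(h\wedge n)\to\gamma_t(h\wedge n)$ in probability. As in Scheff\'e's lemma, unbiasedness removes the truncation:
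\[
\E|\gest_t(h)-\gamma_t(h)|
=2\E\big[(\gamma_t(h)-\gest_t(h))^+\big]
\le2\E\big[(\gamma_t(h)-\gest_t(h\wedge n))^+\big].
\]
By bounded convergence, the right side tends to $2\gamma_t(h)-2\gamma_t(h\wedge n)$ as $M\to\infty$. Now let $n\to\infty$.

The coupling is Skorokhod's. Evaluate the quantile functions of $\zest_{1:T}$, for all $M$, at one uniform variable on $(0,1)$. These values converge to $Z_{1:T}$. Then draw each run from its conditional law given that $\zest_{1:T}$ takes the corresponding value.
\end{proof}

\begin{corollary}
Assume {\rm(S)} and let $t\le T$. Under {\rm(D)}, $\iest_t(h)\to I_t(h)$ a.s.\ for every bounded measurable $h$ and every coupling. Under {\rm(V)}, the convergence holds in probability for every $h$ with $I_t(|h|)<\infty$.
\end{corollary}

\begin{proof}
By linearity we may assume $h\ge0$, and also $h\le1$ in the first case. Divide the limit of $\gest_t(h)$ obtained above by that of $\gest_t(1)$.
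\end{proof}

\subsection{Discussion on Fixed Proposals}

The original statement has one narrower reading, in which no uniformity needs to be assumed. Suppose that the $\psi_t$ are fixed densities satisfying (S), and that the run with $M$ particles uses the first $M$ terms of one i.i.d.\ sequence $(\x_0^{(m)},\dots,\x_T^{(m)})_{m\geq1}$. Then a.s.\ consistency holds with no variance condition. Indeed, the normalizations cancel, leaving
\[
\zest_{1:T}=\frac1{M^{T+1}}\sum_{m_0,\dots,m_T=1}^M\ \prod_{t=1}^T
\frac{g(\y_t|\x_t^{(m_t)})\,f(\x_t^{(m_t)}|\x_{t-1}^{(m_{t-1})})}{\psi_t(\x_t^{(m_t)})}.
\]
This is a tensor, or product-form, estimator \citep{aitchison2019,kuntz2021}, and the classical argument for $U$-statistics applies. Let $Y$ be the product with all $m_t=1$, so that $\E[Y]=Z_{1:T}$ by part (a) with $M=1$. Let $\mathcal S_M$ be the $\sigma$-field of events invariant under separate permutations of the first $M$ particles at each time. By symmetry, $\zest_{1:T}=\E[Y|\mathcal S_M]$. The $\mathcal S_M$ decrease, and their intersection is trivial by the Hewitt--Savage zero--one law. The reverse martingale convergence theorem gives $\zest_{1:T}\to Z_{1:T}$ a.s.

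\end{document}
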